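\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\DD}{\mathbb D}
\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}
\newcommand{\bG}{\mathbf G}
\newcommand{\bD}{\mathbf D}
\newcommand{\be}{\mathbf e}
\newcommand{\bj}{\mathbf j}
\newcommand{\bk}{\mathbf k}
\newcommand{\Uh}{\widehat{\mathbf U}}
\newcommand{\Lh}{\widehat{\mathcal L}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
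\newcommand{\cY}{\mathcal Y}
\newcommand{\dn}{\partial_{\mathbf n}}
\newcommand{\pde}{\mathrm{pde}}
\newcommand{\ic}{\mathrm{ic}}
\newcommand{\bc}{\mathrm{bc}}
\newcommand{\opt}{\varepsilon_{\mathrm{opt}}}
\newcommand{\step}[1]{\smallskip\noindent\textbf{#1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Physics-Informed Neural Networks for Cancer--Bacterial Therapy:\\
Optimal and Stretched-Exponential Convergence\\ for Rough and Incompatible Initial Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Farkane and Lassounon model bacterial cancer therapy by five coupled reaction--diffusion equations in two space dimensions. For a sufficiently regular solution, they bound the squared error of a physics-informed neural network (PINN) by $\mathcal O(n^{-2}\ln^4 n+N^{-1/2})$, where $n$ is the width and $N$ the number of random collocation points. We show that the rate is governed by the initial datum alone. We work on a square, with fully connected $\tanh$ networks whose layers are all trained under explicit weight constraints. Under the same regularity hypothesis and the same uniform sampling, the rate improves to $n^{-4}+N^{-1}$, up to logarithms. With graded sampling it becomes $n^{-2s}+N^{-s}$, up to logarithms, for data in $H^s$, for every $s>0$ and without compatibility conditions. Both exponents are optimal. For analytic data the error is $\exp(-c\min\{n^{1/4},N^{1/13}\})$, even when the data violate the boundary condition and the solution is singular. This covers the Gaussian profiles used to simulate the model.
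\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

A physics-informed neural network \cite{RPK} is fitted to a differential equation by minimizing mean squared residuals at finitely many points. Farkane and Lassounon \cite{FL} apply this method to a model of a tumor treated with anaerobic bacteria. Their main convergence theorem concerns a minimizer $\theta^*$ of the empirical loss over $\tanh$ networks of width $n$. It states that, with high probability,
\begin{equation}\label{eq:FL}
\sup_{0\le t\le\tau}\|\bU(t)-\Uh_{\theta^*}(t)\|_{L^2(\Omega)}^2=\mathcal O\bigl(n^{-2}\ln^4n+N^{-1/2}\bigr).
\end{equation}
Here $N$ is the smallest of the numbers of interior, initial and boundary points, and the solution is assumed to satisfy
\begin{equation}\label{eq:FLreg}
\bU\in L^2(0,\tau;H^3(\Omega))\cap H^2(0,\tau;L^2(\Omega)).
\end{equation}

Two features limit this result. The term $N^{-1/2}$ is the error of Monte Carlo quadrature, and it does not improve when the data are smoother. Moreover, \eqref{eq:FLreg} forces the initial datum to lie in $H^2$ and to satisfy the Neumann condition. This excludes a tumor with a sharp margin, and it also excludes the Gaussian profiles simulated in \cite{FL}. We remove both limitations.

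\subsection{Existing Convergence Results}

The standard analysis of PINNs combines stability of the equation with approximation and quadrature bounds \cite{SDK,MM,DM}. It gives algebraic rates for regular solutions. Faster statistical rates are known for linear elliptic problems \cite{LCLYB}. Optimal recovery rates from exact point values, with a modified loss on tensor grids, are studied in \cite{BDPS} for the Poisson equation and in \cite{MK} for the linear heat equation. These rates are also algebraic.

Doum\`eche, Biau and Boyer \cite{DBB} show that unconstrained PINNs can overfit, so some restriction on the networks is needed. The work closest to ours in structure is that of Ling, Ma and Sun \cite{LMS}. For linear elliptic problems, they restrict the class by inverse inequalities on the residuals, deduce stability of the discrete loss, and construct a comparison network within the class. They obtain algebraic rates for regular solutions. Stable sampling of $\tanh$ networks is also studied in \cite{GT}.

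Exponential \emph{approximation} by networks is known for analytic functions \cite{DLM}, for point and edge singularities \cite{MOPS}, and for boundary layers \cite{OSX}. These results do not concern the minimizer of a sampled loss. Training guarantees for holomorphic targets are given in \cite{ABDM}, for networks whose hidden layers are prescribed. We know of no earlier superalgebraic bound, in the number of random collocation points, for a fully trained PINN and a singular solution.

\subsection{Contributions}

Theorem~\ref{thm:main} bounds the error of every admissible network by its empirical loss plus a quantity that measures how well the initial datum can be smoothed. It has the following consequences (Corollary~\ref{cor:rates}).

\begin{enumerate}
\item \textbf{A better rate for uniform sampling.} Under \eqref{eq:FLreg}, both exponents in \eqref{eq:FL} are doubled. The exponents in \eqref{eq:FL} already hold for data in $H^1\cap L^\infty$.

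\item \textbf{Optimal rates for all Sobolev data.} With graded sampling, the squared error is $n^{-2s}+N^{-s}$ up to logarithms, for every $s>0$. These are the rates for approximating a function of two variables, so the time variable costs only logarithmic factors. Proposition~\ref{prop:lower} gives matching lower bounds.

\item \textbf{Stretched-exponential convergence to singular solutions.} For analytic data, with no compatibility condition, accuracy $\varepsilon$ requires width $\mathcal O(\ln^4(1/\varepsilon))$ and $\mathcal O(\ln^{13}(1/\varepsilon))$ collocation points.
\end{enumerate}

\begin{center}
\begin{tabular}{@{}llll@{}}
\toprule
 & Hypothesis & Sampling & Squared error, up to logarithms\\
\midrule
\cite{FL} & \eqref{eq:FLreg} & uniform & $n^{-2}+N^{-1/2}$\\
Cor.~\ref{cor:rates}(a) & \eqref{eq:FLreg} & uniform & $n^{-4}+N^{-1}$\\
Cor.~\ref{cor:rates}(b) & $\bU_0\in H^s$, $s>0$ & graded & $n^{-2s}+N^{-s}$ (optimal)\\
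Cor.~\ref{cor:rates}(c) & $\bU_0$ analytic on $\overline\Omega$ & graded & $\exp(-c\min\{n^{1/4},N^{1/13}\})$\\
\bottomrule
\end{tabular}
\end{center}

The proof compares the network with an exact solution $\bV$ of the system that starts from a smoothed datum. This solution is holomorphic on polydiscs whose radii shrink near $t=0$ and, if necessary, near $\partial\Omega$. A constraint on the first layer makes every admissible network holomorphic on essentially the same polydiscs. The difference is then a piecewise polynomial, up to an exponentially small remainder, on a mesh that does not depend on the weights. Random points control all such functions simultaneously. Grading toward $t=0$ is the classical remedy for incompatible data in $hp$ time stepping \cite{SS}. Other borrowed tools are credited where they are used.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:analysis} constructs $\bV$. Section~\ref{sec:pinn} defines the PINN. Section~\ref{sec:conv} proves the convergence theorem and the lower bounds. Section~\ref{sec:concl} discusses limitations.

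\section{Mathematical Modeling}\label{sec:model}

The unknown $\bU=(T,B,O,I,S)^\top$ consists of the densities of tumor cells, bacteria, oxygen, cytokines and quorum-sensing signal. As in the PINN implementation of \cite{FL}, the tissue is a square, which we rescale to $\Omega=(0,\pi)^2$. Put $Q=(0,\tau)\times\Omega$ and $\Sigma=(0,\tau)\times\partial\Omega$. The system is
\begin{equation}\label{eq:sys}
\partial_t\bU-\bD\Delta\bU=F(\bU)\ \text{ in }Q,\qquad \dn\bU=0\ \text{ on }\Sigma,\qquad \bU(0)=\bU_0,
\end{equation}
where $\bD=\operatorname{diag}(D_T,D_B,D_O,D_I,D_S)$ and
\[
F(\bU)=\begin{pmatrix}
\rho_TT(1-T/c_T)-\delta_TT-\alpha_SST\\
\rho_BBK_H/(K_H+O)-\delta_BB-\beta_IIB\\
-\gamma_TTO+\gamma_{vas}(O_{vas}-O)\\
\beta_TT-\delta_II\\
\beta_BB-\delta_SS
\end{pmatrix}.
\]

\noindent\textbf{General assumptions (H).} The diffusion coefficients, $c_T$ and $K_H$ are positive, and the other parameters are nonnegative. The datum $\bU_0:\Omega\to[0,M_0]^5$ is measurable.

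\smallskip
We write $|\cdot|$ for the maximum norm on $\C^5$ and $|\cdot|_2$ for the Euclidean norm, which is used in $L^2$ norms. The error is measured by
\[
\|v\|_{\cY(t)}^2=\sup_{0\le t'\le t}\|v(t')\|_{L^2(\Omega)}^2+\int_0^t\|\nabla v\|_{L^2(\Omega)}^2\,dt',\qquad \cY=\cY(\tau).
\]
Constants may depend on the model parameters, on $\tau$ and $M_0$, and on the fixed quantities $A_0$, $L$, $R$, $\lambda_*$ introduced below. They never depend on the width, the sample, the level $m$ or the gauge $(\eta,g)$.

\section{Mathematical Analysis}\label{sec:analysis}

\subsection{Global Bounds and Truncation}

Extend functions on $\Omega$ evenly and $2\pi$-periodically in each variable. The Neumann semigroup $E(t)=e^{t\bD\Delta}$ then convolves the component $\varphi$ with $\mathsf k_{D_\varphi t}(x_1)\mathsf k_{D_\varphi t}(x_2)$, where $\mathsf k_t(x)=(4\pi t)^{-1/2}e^{-x^2/(4t)}$.

Since $F$ is quasi-positive, local bounded solutions stay nonnegative \cite[Lemma~1.1]{Pierre}. On the nonnegative cone, each component of $F(u)$ is at most $C(1+|u|)$. Duhamel's formula and Gr\"onwall's lemma therefore give a number $M$ such that all solutions with data in $[0,M_0]^5$ stay in $[0,M]^5$ up to time $\tau+1$; see also \cite{FL}. Set
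\[
r=K_H/8,\qquad \cK_j=\{u\in\C^5:\dist(u,[0,M]^5)\le jr\}.
\]
These sets are compact and convex, and $F$ is holomorphic near $\cK_4$. Let $\Pi$ be the projection of $\R^5$ onto the box $\cK_4\cap\R^5$. The function $\widetilde F=F\circ\Pi$ is bounded and has a global Lipschitz constant $L_F$. We call \eqref{eq:sys} with $\widetilde F$ in place of $F$ the \emph{truncated system}; $\bU$ solves it.

Put $r_1=re^{-L_F(\tau+1)}$. If a real datum takes values within $r_1$ of $[0,M_0]^5$, then its solution of the truncated system stays in $\cK_1$ up to time $\tau+1$. This follows by comparing it in $L^\infty$ with the solution whose datum is projected onto $[0,M_0]^5$.

\subsection{Holomorphic Comparison Solutions}

We write $z=(z_0,z_1,z_2)=(t,x_1,x_2)$.

\begin{definition}\label{def:gauge}
A \emph{gauge} consists of a number $\eta\in(0,1]$ and a $1$-Lipschitz function $g:[0,\pi]\to(0,1]$, extended evenly and periodically. We put $g_0(t)=t+\eta$, $g_1=g_2=g$, and
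\begin{gather*}
J_0=1+\ln(1+\tau/\eta),\qquad J=\int_0^\pi\frac{dx}{g(x)},\\
P(z,\kappa)=\{\zeta\in\C^3:|\zeta_i-z_i|<\kappa g_i(z_i),\ i=0,1,2\},\\
\DD(\kappa)=\{\zeta\in\C^2:|\im\zeta_i|<\kappa g(\re\zeta_i),\ i=1,2\}.
\end{gather*}
Fix $A_0>0$. A \emph{smoothed datum} is a holomorphic map $\bG:\DD(1/4)\to\C^5$ with $|\bG|\le A_0$, even and $2\pi$-periodic in each variable, whose values on $\R^2$ are real and lie within $r_1$ of $[0,M_0]^5$. Its \emph{defect} $\cA>0$ is given by
\begin{equation}\label{eq:defect}
\cA^2=\|E(\eta)\bG-\bU_0\|_{L^2(\Omega)}^2+\|g\|_\infty^2\|E(\eta)\bG-\bU_0\|_{L^\infty(\Omega)}^2+\eta^2 .
\end{equation}
\end{definition}

Let $\mathbb S(\alpha)=\{t\ne0:|\arg t|<\alpha\}$.

\begin{lemma}[Complex heat semigroup]\label{lem:heat}
Let $\kappa\le1/4$, and let $f$ be bounded and holomorphic on $\DD(\kappa)$. Then $E(t)f(\zeta)$ is holomorphic on $\mathbb S(\pi/6)\times\DD(\kappa)$ and is bounded there by $3\sup|f|$.
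\end{lemma}

\begin{proof}
Holomorphy follows from the convolution formula. For the bound we treat one variable at a time and absorb $D_\varphi$ into $t$. Write $\zeta=x+i\mu g(x)$ with $|\mu|<\kappa$. By Cauchy's theorem and the Gaussian decay, we may integrate along the curve $\zeta'=\xi+i\mu g(\xi)$, $\xi\in\R$. On this curve $|\im(\zeta-\zeta')|\le|x-\xi|/4$. Hence $(\zeta-\zeta')^2/t$ has argument at most $\pi/3$ in modulus, and
\[
\int|\mathsf k_t(\zeta-\zeta')|\,|d\zeta'|\le\sqrt{\frac{17}{16}}\int_\R\frac{e^{-(x-\xi)^2/(8|t|)}}{\sqrt{4\pi|t|}}\,d\xi<\frac32 .
\]
The two variables together give the factor $9/4<3$.
\end{proof}

The next proof runs the Duhamel iteration in a complex domain, a standard technique (see \cite{GK}). What matters here is that the result is uniform in the gauge.

\begin{proposition}[Holomorphic extension]\label{prop:V}
There is a constant $\kappa\in(0,1]$ with the following property. Let $\widetilde\bV$ solve the truncated system with a smoothed datum $\bG$, and put $\bV(t)=\widetilde\bV(t+\eta)$. For every $z\in\overline Q$, the function $\bV$ extends holomorphically to $P(z,\kappa)$ with values in $\cK_4$. It satisfies the equation and the boundary condition classically, and
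\begin{equation}\label{eq:V0}
\|\bV(0)-E(\eta)\bG\|_{L^\infty(\Omega)}\le C\eta .
\end{equation}
\end{proposition}

\begin{proof}
Choose $t_*>0$ such that $6t_*\sup_{\cK_4}|F|\le2r$ and $6t_*\operatorname{Lip}(F|_{\cK_4})\le1/2$.

\step{Step 1 --- Free evolution.}
Let $0\le t_1\le\tau+1$. Suppose that $\widetilde\bV(t_1)$ extends holomorphically to $\DD(\kappa')$, where $\kappa'\le1/4$, with bound $A_1=\max\{A_0,M+4r\}$. By Lemma~\ref{lem:heat}, $W(t)=E(t)\widetilde\bV(t_1)$ is bounded by $3A_1$ on $\mathbb S(\pi/6)\times\DD(\kappa')$. At real points $W$ lies in the box $\cK_1\cap\R^5$, because the real kernel is a probability density.

The polydisc about a real point $(t,x)$ with radii $t/2$, $\kappa'g(x_1)/2$ and $\kappa'g(x_2)/2$ lies in this domain. By the Schwarz lemma there is $\kappa''\in(0,\kappa']$, depending only on $\kappa'$, $A_1$ and $r$, such that $W\in\cK_2$ on $\mathbb S(\kappa'')\times\DD(\kappa'')$.

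\step{Step 2 --- Fixed point.}
Consider the holomorphic maps
\[
X:\bigl(\mathbb S(\kappa'')\cap\{|t|<2t_*\}\bigr)\times\DD(\kappa'')\to\cK_4
\]
that are real at real points and are even and periodic in space. They form a complete metric space for the supremum distance. By Lemma~\ref{lem:heat} and the choice of $t_*$, the map
\[
X\longmapsto W(t)+t\int_0^1E((1-\lambda)t)F(X(\lambda t))\,d\lambda
\]
is a contraction of this space. At real points its fixed point is a bounded mild solution of the truncated system. By uniqueness it equals $\widetilde\bV(t_1+\cdot)$.

\step{Step 3 --- Iteration.}
Apply Steps 1 and 2 at the times $t_1=0,t_*,2t_*,\dots$ that do not exceed $\tau+1$. Their number is a constant, so the successive values of $\kappa''$ have a positive lower bound independent of the gauge. Each $t\in(0,\tau+1]$ satisfies either $t\le3t_*/2$, or $t-t_1\in[t_*/2,3t_*/2]$ for one of these times. In both cases $\widetilde\bV$ extends to the polydisc about $(t,x)$ with radii $\kappa t$, $\kappa g(x_1)$ and $\kappa g(x_2)$, for a constant $\kappa$.

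Replacing $t$ by $t+\eta$ gives the extension of $\bV$. Evenness and periodicity give the Neumann condition, and Duhamel's formula gives \eqref{eq:V0}.
\end{proof}

\subsection{Smoothing of the Initial Datum}

Let $H^s_{\mathbf n}$ be the space of functions whose cosine coefficients satisfy $\sum_{k\in\mathbb N_0^2}(1+|k|^2)^s|\hat u_k|^2<\infty$. Then $H^s_{\mathbf n}=H^s(\Omega)$ for $s\le1$, and $H^2_{\mathbf n}=\{u\in H^2(\Omega):\dn u=0\}$. By interpolation, \eqref{eq:FLreg} gives $\bU\in H^{2/3}(0,\tau;H^2)\subset C([0,\tau];H^2)$. It therefore implies $\bU_0\in H^2_{\mathbf n}$.

Write $\mathsf d(x)=\dist(x,\pi\mathbb Z)$.

\begin{proposition}[Size of the defect]\label{prop:data}
In each case below there is a smoothed datum with the stated defect. The constants $A_0$, $h_0\le1/2$ and $C$ may depend on $s$ and on the relevant norm of $\bU_0$ (in (iii), on the radius and bound of its holomorphic extension).
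\begin{enumerate}
\item[(i)] Let $\bU_0\in H^s_{\mathbf n}$ with $0<s\le2$, and let $h\le h_0$. For $g\equiv h$ and $\eta=h^2$, we have $\cA\le Ch^s$ and $J\le C/h$.
\item[(ii)] Let $\bU_0\in H^s(\Omega)$ with $s>1$, let $h\le h_0$, and put $\epsilon=h^{s+1}$. For $g=\min\{h,\epsilon+\mathsf d\}$ and $\eta=\epsilon^2$, we have $\cA\le Ch^s$ and $J\le C/h$.
\item[(iii)] Let $\bU_0$ be real analytic in a neighborhood of $\overline\Omega$, and let $\epsilon\le h_0$. For $g=\min\{h_0,\epsilon+\mathsf d\}$ and $\eta=\epsilon^2$, we have $\cA\le C\epsilon$ and $J\le C\ln(1/\epsilon)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The bounds on $J$ follow by integration.

\step{Case (i).}
Take $\bG=e^{h^2\Delta}\bU_0$. Its values on $\R^2$ lie in $[0,M_0]^5$. Since $|\mathsf k_{h^2}(x+iy)|=\mathsf k_{h^2}(x)e^{y^2/(4h^2)}$, we have $|\bG|\le2M_0$ on $\DD(1/4)$.

The cosine coefficients of $E(\eta)\bG-\bU_0$ are those of $\bU_0$, multiplied by factors of size at most $C\min\{1,h^2|k|^2\}$. The $L^2$ norm is therefore at most $Ch^s$. For $s\le1$, the $L^\infty$ norm is at most $M_0\le M_0h^{s-1}$. For $1<s\le2$, the Cauchy--Schwarz inequality bounds it by
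\[
C\Bigl(\sum_{k\ne0}\min\{1,h^4|k|^4\}|k|^{-2s}\Bigr)^{1/2}\le Ch^{s-1}.
\]

\step{A folding map.}
For the other cases we use a variant of the map of Kosloff and Tal-Ezer \cite{KT}:
\[
\Phi(\zeta)=\arccos\frac{\cos\zeta}{\cosh\epsilon},\qquad \Phi'(\zeta)^2=\frac{\sin^2\zeta}{\sin(\zeta+i\epsilon)\sin(\zeta-i\epsilon)} .
\]
It is even and $2\pi$-periodic, maps $\R$ into $[0,\pi]$, and is holomorphic outside $\{x+iy:x\in\pi\mathbb Z,\ |y|\ge\epsilon\}$.

Let $\zeta=x+iy$ with $|y|<g(x)/4$. Then $\zeta\pm i\epsilon$ is at distance at least $(\epsilon+\mathsf d(x))/4$ from $\pi\mathbb Z$, and $\zeta$ is at distance at most $2(\epsilon+\mathsf d(x))$. On the strip $|\im\zeta|\le2$, the function $|\sin\zeta|$ is comparable to $\dist(\zeta,\pi\mathbb Z)$. Hence $|\Phi'(\zeta)|\le C$ with an absolute constant. Also, $|\cos a-\cos b|\ge2(a-b)^2/\pi^2$ on $[0,\pi]$, and $1-1/\cosh\epsilon\le\epsilon^2/2$. We obtain
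\begin{equation}\label{eq:fold}
|\Phi(x+iy)-\Phi(x)|\le Cg(x),\qquad \max_{0\le x\le\pi}|\Phi(x)-x|\le C\epsilon .
\end{equation}

\step{Case (ii).}
Extend $\bU_0$ to an element of $H^s(\R^2)$, and let $\bG_0$ be its Fourier truncation to frequencies of modulus at most $1/h$. As $s>1$, the Fourier transform of the extension is integrable. Thus $\bG_0$ is entire, is bounded by a constant where $|\im\zeta_i|\le Ch$, and satisfies
\[
\|\bG_0-\bU_0\|_{L^2(\Omega)}\le Ch^s,\qquad\|\bG_0-\bU_0\|_{L^\infty(\Omega)}\le Ch^{s-1},\qquad\|\nabla\bG_0\|_{L^\infty(\R^2)}\le C/h .
\]
By \eqref{eq:fold}, $\bG(\zeta)=\bG_0(\Phi(\zeta_1),\Phi(\zeta_2))$ is a smoothed datum for small $h$, and $|\bG-\bG_0|\le C\epsilon/h$ on $\Omega$. It is $C/h$-Lipschitz on $\R^2$, so $|E(\eta)\bG-\bG|\le C\sqrt\eta/h$ there. Both errors are at most $Ch^s$.

\step{Case (iii).}
Take $h_0$ small, so that by \eqref{eq:fold} the map $\bG(\zeta)=\bU_0(\Phi(\zeta_1),\Phi(\zeta_2))$ is holomorphic and bounded on $\DD(1/4)$. It is $C$-Lipschitz on $\R^2$. As in case (ii), $|E(\eta)\bG-\bU_0|\le C\epsilon$ on $\Omega$.
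\end{proof}

\section{PINNs Approximation}\label{sec:pinn}

The method depends on a gauge and on a \emph{level} $m\ge2$, which plays the role of the logarithm of the inverse accuracy. The smoothed datum is used only in the analysis.

\subsection{Network Architecture}

Fix $L\ge4$ and $R\ge1$. The network $\Uh_\theta:\R^3\to\R^5$ is fully connected, with $L-1$ hidden layers of width $n$:
\[
\mathbf h^{(0)}=z,\qquad\mathbf h^{(l)}=\tanh\bigl(W^{(l)}\mathbf h^{(l-1)}+\mathbf b^{(l)}\bigr),\qquad\Uh_\theta=W^{(L)}\mathbf h^{(L-1)}+\mathbf b^{(L)} .
\]
All weights and biases are trained. They range over the compact set $\Theta$ defined by three conditions.
\begin{enumerate}
\item[(A1)] Each first-layer neuron $\tanh(w\cdot z+b)$ satisfies
\[
\sum_{i=0}^2|w_i|\,g_i(z_i)\le m+|w\cdot z+b|\qquad\text{for all }z\in\overline Q .
\]
\item[(A2)] The rows of $W^{(2)},\dots,W^{(L-1)}$ have $\ell^1$ norm at most $R$.
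\item[(A3)] The rows of $W^{(L)}$ have $\ell^1$ norm at most $e^m$, and every parameter has modulus at most $e^m$.
\end{enumerate}
Condition (A1) allows a neuron to be steep, provided that it is saturated wherever the gauge is large. For the gauges of Proposition~\ref{prop:data}, it can be checked by one small linear program per neuron.

\subsection{Collocation Point Sampling}

For $*\in\{\pde,\ic,\bc\}$, draw $N_*$ independent points $z^*_k$ from a positive probability density $q_*$ on $Q$, $\{0\}\times\Omega$ and $\Sigma$, respectively. These sets have dimensions $\nu_\pde=3$ and $\nu_\ic=\nu_\bc=2$. Let $\omega_*$ be the product of the $g_i$ over the variables tangent to the set:
\[
\omega_\pde=g_0(t)g(x_1)g(x_2),\qquad\omega_\ic=g(x_1)g(x_2),\qquad\omega_\bc=g_0(t)g(x_i),
\]
where $x_i$ runs along the side in question. The sampling is \emph{uniform} if each $q_*$ is constant, and \emph{graded} if each $q_*$ is proportional to $1/\omega_*$. For example, graded sampling with constant $g$ just means that $\ln(t+\eta)$, rather than $t$, is uniformly distributed. Define
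\[
\|f\|_*^2=\frac1{N_*}\sum_{k=1}^{N_*}\frac{|f(z_k^*)|_2^2}{q_*(z^*_k)},
\]
and let $\|f\|_{*,\cC}^2$ be the same sum restricted to the points in a set $\cC$.

\subsection{Composite Loss Functional}

Fix positive weights $\lambda_*$, and put $\cR_\theta=\partial_t\Uh_\theta-\bD\Delta\Uh_\theta-\widetilde F(\Uh_\theta)$. The loss is
\begin{equation}\label{eq:loss}
\Lh(\theta)=\lambda_\pde\|\cR_\theta\|_\pde^2+\lambda_\ic\|\Uh_\theta(0)-\bU_0\|_\ic^2+\lambda_\bc\|\dn\Uh_\theta\|_\bc^2 .
\end{equation}
It is continuous, so it attains its minimum on $\Theta$.

\begin{remark}[Relation to the method of \cite{FL}]
For uniform sampling, \eqref{eq:loss} is the Monte Carlo estimator of the continuous loss analyzed in \cite{FL}, with $F$ truncated. The truncation removes the pole at $O=-K_H$ and has no effect on networks with values in $[0,M]^5$. Like that continuous loss, ours penalizes the normal derivative. The implementation in \cite{FL} penalizes the full gradient on $\Sigma$, which need not vanish for the exact solution.

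The theorem of \cite{FL} is stated without weight constraints, but its proof uses bounds on the networks and their residuals that are uniform in $\theta$. Some constraint is necessary, for the reason identified in \cite{DBB}. Suppose that the system has two constant equilibria and that $\bU_0$ is one of them. A network that switches abruptly to the other one between two collocation times has arbitrarily small empirical loss and an error of order one.
\end{remark}

\section{Convergence Analysis of the PINN Approximation}\label{sec:conv}

Fix a gauge and a smoothed datum, and let $\bV$ and $\kappa$ be as in Proposition~\ref{prop:V}. Until the end of the proof of Theorem~\ref{thm:main}, we assume
\begin{equation}\label{eq:G}
m\ge C_0,\qquad\eta\ge e^{-cm},\qquad\min g\ge e^{-cm}.
\end{equation}
The constant $c\in(0,1/4]$ is chosen in the proof of Theorem~\ref{thm:approx}. The constant $C_0$ is chosen last and is sufficiently large. In particular, $J_0\le Cm$ and $J\le\pi e^{cm}$.

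\subsection{Local Polynomial Structure of the Error}

Put $\kappa_1=\frac12\min\{\kappa,(2R)^{-L}/8\}$.

\begin{lemma}[Holomorphy of the networks]\label{lem:net}
For all $\theta\in\Theta$ and $z\in\overline Q$, the network $\Uh_\theta$ is holomorphic on $P(z,2\kappa_1/m)$ and is bounded there by $3e^m$.
\end{lemma}

\begin{proof}
We use the identity $|\cosh(a+ib)|^2=\sinh^2a+\cos^2b$. It gives $|\tanh'|\le2$ when $|b|\le\pi/4$, and $|\tanh'|\le a^{-2}$ when $a\ne0$.

Let $\ell$ be the affine function of a first-layer neuron, and let $\zeta\in P(z,2\kappa_1/m)$. By (A1),
\[
|\ell(\zeta)-\ell(z)|\le2\kappa_1\bigl(1+|\ell(z)|/m\bigr).
\]
If $|\ell(z)|\le m$, this is at most $4\kappa_1$, and the first derivative bound applies. Otherwise it is at most $2\kappa_1|\ell(z)|$, and the second bound applies with $|a|\ge|\ell(z)|/2$. In both cases no pole is met, and $|\tanh\ell(\zeta)-\tanh\ell(z)|\le8\kappa_1$.

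By (A2) and induction, the outputs of hidden layer $l$ differ from their real values at $z$ by at most $8\kappa_1(2R)^{l-1}$. Indeed, the arguments of $\tanh$ in the later layers stay within $1/4$ of the real axis. The last hidden layer is thus bounded by $2$, and (A3) finishes the proof.
\end{proof}

Let $\cH$ be the set of real functions on $\overline Q$ that extend, for every $z\in\overline Q$, to a holomorphic function on $P(z,\kappa_1/m)$ bounded by $e^{2m}$. Let $\theta\in\Theta$ and $\be=\Uh_\theta-\bV$. By Lemma~\ref{lem:net}, Proposition~\ref{prop:V} and Cauchy's estimates, the derivatives of $\be$ of order at most two are bounded on these polydiscs by $Cm^2e^{(1+2c)m}$. Hence
\begin{equation}\label{eq:inH}
\text{the components of }\be,\ \ \partial_{x_1}\be,\ \ \partial_{x_2}\be\ \text{ and }\ (\partial_t-\bD\Delta)\be\text{ belong to }\cH .
\end{equation}

For $0<a\le\min\{1/2,\ln(1+\tau)\}$, an \emph{$a$-partition} of the $i$th axis of $Q$ divides it into intervals $\mathcal I$ with $\int_{\mathcal I}dz_i/g_i\in[a/2,a]$. Since $|(\ln g_i)'|\le1/g_i$, the function $g_i$ varies by a factor of at most $2$ on each interval. Therefore
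\begin{equation}\label{eq:part}
\tfrac a4\,g_i(z_i)\le|\mathcal I|\le2a\,g_i(z_i)\qquad(z_i\in\mathcal I).
\end{equation}
There are at most $2J_0/a$ intervals in time, and at most $2J/a$ in each space variable.

Fix such partitions with $a=\kappa_1/(8m)$. The \emph{cells} of $Q$ are the products of their intervals. The cells of $\{0\}\times\Omega$ and of $\Sigma$ are the faces of these boxes that lie in those sets.

\begin{lemma}[Polynomial approximation]\label{lem:poly}
Let $f\in\cH$. On each cell, $f$ is uniformly within $e^{-m}$ of a polynomial of degree at most $p_0=\lceil3m\rceil$ in each variable. Moreover,
\begin{equation}\label{eq:inverse}
\|f\|_{C^2(\overline Q)}\le Cm^6e^{2cm}\bigl(\|f\|_{L^\infty(Q)}+e^{-m}\bigr).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:part}, a cell of $Q$ with center $z$ lies in the closure of $P(z,\kappa_1/(8m))$. Truncate the Taylor series at $z$ to degree $p_0$ in each variable. On the larger polydisc $P(z,\kappa_1/(4m))$, the remainder is at most
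\[
3\,(4/3)^3\,4^{-p_0-1}e^{2m}\le e^{-m}.
\]
This proves the first claim, also for the faces. The sides of a cell have length at least $e^{-cm}/(Cm)$. Markov's inequality for the polynomial and Cauchy's estimates for the remainder then give \eqref{eq:inverse}.
\end{proof}

\subsection{Conditional Stability: Error Controlled by the Empirical Loss}

We call the sample \emph{stable} if, for each $*$, each cell $\cC$ of the corresponding set and each $f\in\cH$,
\begin{equation}\label{eq:MZ}
\|f\|_{L^2(\cC)}^2\le4\|f\|_{*,\cC}^2+16e^{-2m}|\cC|,\qquad
\|f\|_{*,\cC}^2\le4\|f\|_{L^2(\cC)}^2+16e^{-2m}|\cC| .
\end{equation}

\begin{theorem}[Conditional stability]\label{thm:stab}
If the sample is stable, then every $\theta\in\Theta$ satisfies
\[
\|\bU-\Uh_\theta\|_\cY^2\le C\Bigl(\Lh(\theta)+\|\bV(0)-\bU_0\|_\ic^2+\|\bV(0)-\bU_0\|_{L^2(\Omega)}^2+e^{-2m}\Bigr).
\]
\end{theorem}

\begin{proof}
Let $\be=\Uh_\theta-\bV$ and $f=(\partial_t-\bD\Delta)\be$. Put
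\[
\mathcal B=\Lh(\theta)+\|\bV(0)-\bU_0\|_\ic^2+e^{-2m}.
\]

\step{Step 1 --- Energy estimate.}
As in \cite{FL}, multiply $f$ by $\be$ and integrate by parts. The trace inequality, Young's inequality and Gr\"onwall's lemma give, for $t\le\tau$,
\begin{equation}\label{eq:energy}
\|\be\|_{\cY(t)}^2\le C\Bigl(\|\be(0)\|_{L^2(\Omega)}^2+\|\dn\be\|_{L^2(\Sigma)}^2+\|f\|_{L^2((0,t)\times\Omega)}^2\Bigr).
\end{equation}
We have $\be(0)=(\Uh_\theta(0)-\bU_0)-(\bV(0)-\bU_0)$ and $\dn\be=\dn\Uh_\theta$. By \eqref{eq:inH} and \eqref{eq:MZ}, the first two terms on the right are at most $C\mathcal B$.

\step{Step 2 --- Interior term.}
The residual need not be analytic, so we apply \eqref{eq:MZ} to $f$ and $\be$ instead. The identity $f=\cR_\theta+\widetilde F(\Uh_\theta)-\widetilde F(\bV)$ gives $|f|\le|\cR_\theta|+L_F|\be|$ pointwise. Using the first inequality in \eqref{eq:MZ} for $f$ and the second for $\be$, we get on each cell of $Q$
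\[
\|f\|_{L^2(\cC)}^2\le C\Bigl(\|\cR_\theta\|_{\pde,\cC}^2+\|\be\|_{L^2(\cC)}^2+e^{-2m}|\cC|\Bigr).
\]

\step{Step 3 --- Discrete Gr\"onwall argument.}
Let $0=t_0<t_1<\dots$ be the time nodes, and put $\mathcal E_j=\|\be\|_{\cY(t_j)}^2$. Sum the last inequality over the cells in $(0,t_j)\times\Omega$ and use \eqref{eq:energy}. This gives
\[
\mathcal E_j\le C\mathcal B+C'\sum_{i=1}^j(t_i-t_{i-1})\mathcal E_i .
\]
By \eqref{eq:part}, the time steps are at most $C/m$. For large $m$, the term $i=j$ can thus be absorbed on the left. The discrete Gr\"onwall lemma yields $\|\be\|_\cY^2\le C\mathcal B$.

Finally, $\bU$ and $\bV$ solve the same system with a Lipschitz nonlinearity. The energy estimate gives $\|\bU-\bV\|_\cY\le C\|\bU_0-\bV(0)\|_{L^2(\Omega)}$, and the triangle inequality concludes the proof.
\end{proof}

\subsection{Neural Network Approximation Capacity}

We use $\tanh$ partitions of unity and multiplication by finite differences, as in \cite{DLM}. The coefficients of the approximant are stored in the $n^2$ weights between two layers, an idea familiar from ReLU networks \cite{SYZ}. The construction must also respect (A1)--(A3).

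\begin{theorem}[Approximation by admissible networks]\label{thm:approx}
The constant $c$ can be chosen so that, if \eqref{eq:G} holds and $n\ge C_0m^2J_0J$, some $\bar\theta\in\Theta$ satisfies
\[
\|\Uh_{\bar\theta}-\bV\|_{C^2(\overline Q)}\le e^{-cm}.
\]
\end{theorem}

\begin{proof}
Let $V$ be one component of $\bV$. Put $A=1+M+4r$ and $E_0=A(12e/\kappa)^3$. Choose $a$, and then $\gamma>0$, small enough that $a$-partitions exist and
\[
\frac{8a}\kappa\le\frac1{eE_0},\qquad(eE_0)^\gamma\le e^{\min\{a,1/20\}} .
\]
Set $c=\gamma/8$ and $p=\lfloor\gamma m\rfloor$. Note that $\gamma\le1/20$.

Take an $a$-partition of each axis, with $K_i$ intervals on axis $i$. Then $K_0\le CJ_0$ and $K_1,K_2\le CJ$. Put
\[
K=K_0K_1K_2,\qquad n_3=8K_0K_1(p+1)^2,\qquad\Gamma=KE_0^p .
\]
For large $m$, \eqref{eq:G} gives $K\le e^{3cm}$ and $Kn_3\le e^{4cm}$. Hence $\Gamma n_3\le e^{m/20}$.

\step{Step 1 --- One-dimensional functions.}
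Consider axis $i$, with variable $x$ and nodes $x_0<\dots<x_{K_i}$, and write $s_j=g_i(x_j)$. Put $H_0=1$, $H_{K_i}=0$ and
\[
H_j=\tfrac12+\tfrac12\tanh\frac{m(x-x_j)}{s_j}\quad(0<j<K_i),\qquad\chi_j=H_{j-1}-H_j\quad(1\le j\le K_i).
\]
Then $\sum_j\chi_j=1$ and $|\chi_j|\le1$.

Say that $x$ is \emph{near $j$} if $x_{j-1}-as_{j-1}\le x\le x_j+as_j$. In that case $|x-x_j|\le4as_j$, by \eqref{eq:part}. If $x$ is not near $j$, then $H_{j-1}$ and $H_j$ are both within $e^{-am}$ of $0$, or both within $e^{-am}$ of $1$. Hence $|\chi_j(x)|\le e^{-am}$.

For $0\le k\le p$, let $\beta_k=k/(2p)$ and $v_j=\tanh((x-x_j)/s_j)$. The addition formula gives
\begin{equation}\label{eq:u}
u_{jk}:=\frac1{1+\beta_kv_j}=\frac{1-\beta_k\tanh\bigl((x-x_j)/s_j+\artanh\beta_k\bigr)}{1-\beta_k^2}.
\end{equation}
On the real axis, $0<u_{jk}\le2$. Below, a superscript $(i)$ indicates the axis.

\step{Step 2 --- Local approximation.}
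Fix $\bj=(j_0,j_1,j_2)$, and use the variables $v=(v^{(0)}_{j_0},v^{(1)}_{j_1},v^{(2)}_{j_2})$. By Proposition~\ref{prop:V}, $V$ is a holomorphic function of $v$ for $|v|<\kappa/2$, bounded by $A$. Its Taylor coefficients are real and satisfy $|V_\alpha|\le A(2/\kappa)^{|\alpha|}$.

Define $y_{\bj\bk}$, for $\bk\in\{0,\dots,p\}^3$, by the tensor Vandermonde system
\[
\sum_\bk y_{\bj\bk}\prod_{i=0}^2(-\beta_{k_i})^{\alpha_i}=V_\alpha\qquad(\alpha\in\{0,\dots,p\}^3).
\]
The entries of the inverse one-dimensional matrix are the coefficients of the Lagrange polynomials for the nodes $-\beta_k$. The sum of their moduli is at most
\[
\sum_{k=0}^p\frac{(3/2)^p(2p)^p}{k!\,(p-k)!}=\frac{(6p)^p}{p!}\le(6e)^p .
\]
Therefore $\sum_\bk|y_{\bj\bk}|\le E_0^p$.

Let $V_\bj=\sum_\bk y_{\bj\bk}\prod_iu^{(i)}_{j_ik_i}$. Then $|V-V_\bj|\le9E_0^p$, both on $\overline Q$ and for complex $|v|<\kappa/2$. By construction, $V-V_\bj$ vanishes to order $p+1$ at $v=0$. If each $z_i$ is near $j_i$, then $|v|\le4a$, and the Schwarz lemma gives
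\[
|V-V_\bj|\le9E_0^p(8a/\kappa)^{p+1}\le9e^{-p}.
\]
Otherwise $\chi_\bj=\prod_i\chi^{(i)}_{j_i}$ satisfies $|\chi_\bj|\,|V-V_\bj|\le9E_0^pe^{-am}\le9e^{-p}$. Thus $\overline V=\sum_\bj\chi_\bj V_\bj$ satisfies
\begin{equation}\label{eq:Vbar}
\|V-\overline V\|_{L^\infty(Q)}\le9Ke^{-p}\le Ce^{-5cm}.
\end{equation}

\step{Step 3 --- The first two layers.}
The first layer consists of the neurons that appear in the $H_j$ and in \eqref{eq:u}. Since $g_i(x)\le s_j+|x-x_j|$, they satisfy (A1). Their parameters are at most $Cme^{cm}\le e^m$. Each $\chi_j$ and each $u_{jk}$ is an affine function of at most two of these neurons, with bounded coefficients.

Put $\mu=e^{-m/20}$. By Taylor's formula and symmetry,
\[
\Psi_{jk}:=\frac1{4\tanh''(1)}\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'\tanh\bigl(1+\mu\sigma\chi_j+\mu\sigma'u_{jk}\bigr)=\mu^2\bigl(\chi_ju_{jk}+\mathcal O(\mu^2)\bigr).
\]
The neurons in these sums form the second layer.

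\step{Step 4 --- The remaining layers.}
For each $(j_0,k_0,j_1,k_1)$, let
\[
Z_0=\mu\Psi^{(0)}_{j_0k_0},\qquad Z_1=\mu\Psi^{(1)}_{j_1k_1},\qquad Z_2=\frac\mu\Gamma\sum_{j_2,k_2}y_{\bj\bk}\Psi^{(2)}_{j_2k_2}.
\]
These are linear combinations of second-layer neurons, and each has size $\mathcal O(\mu^3)$. The third layer consists of the eight neurons in
\[
\sum_{\sigma\in\{\pm1\}^3}\sigma_0\sigma_1\sigma_2\tanh(\sigma\cdot Z)=-16Z_0Z_1Z_2+\mathcal O(\mu^{15}),
\]
for every $(j_0,k_0,j_1,k_1)$. There are $n_3$ of them. Their total signed sum $\Xi$ satisfies
\[
|\Xi|\le Cn_3\mu^9,\qquad-\frac{\Gamma\,\Xi}{16\mu^9}=\overline V+\mathcal O(\Gamma n_3\mu^2).
\]
If $L=4$, the output is $-\Gamma\Xi/(16\mu^9)$. If $L>4$, first pass $\Xi/n_3$ through a chain of $L-4$ single neurons, which changes it by $\mathcal O(\mu^{27})$, and then multiply by $-\Gamma n_3/(16\mu^9)$. In both cases the output is within $C\Gamma n_3\mu^2\le Ce^{-m/20}$ of $\overline V$.

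The rows of the second and third layers have $\ell^1$ norm $\mathcal O(\mu)$, and those of later hidden layers have norm $1$. The output row has norm at most $\Gamma n_3\mu^{-9}\le e^{m/2}$. The biases after the first layer are bounded by a constant. So (A2) and (A3) hold.

Carry out the construction for all five components in parallel. Each layer then has at most $Cm^2J_0J\le n$ neurons, and we set the unused weights to zero. By \eqref{eq:Vbar}, the resulting $\bar\theta\in\Theta$ satisfies $\|\Uh_{\bar\theta}-\bV\|_{L^\infty(Q)}\le Ce^{-5cm}$. Now \eqref{eq:inH} and \eqref{eq:inverse} bound the $C^2$ error by $Cm^6e^{-3cm}\le e^{-cm}$.
\end{proof}

\subsection{Generalization: From Empirical to Continuous Norms}

We use the matrix Chernoff inequality \cite[Theorem~1.1]{Tropp} in the following form. Let $X_k$ be independent positive semidefinite $D\times D$ matrices with $\|X_k\|\le b$ and $\sum_k\mathbb EX_k=\mathrm{Id}$. Then
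\begin{equation}\label{eq:chernoff}
\mathbb P\Bigl(\Bigl\|\sum_kX_k-\mathrm{Id}\Bigr\|>\tfrac12\Bigr)\le2De^{-1/(10b)} .
\end{equation}
We apply it to polynomial spaces, as in the theory of weighted least squares \cite{CM}.

\begin{lemma}[Sampling bound]\label{lem:sample}
Assume that
\begin{equation}\label{eq:S}
N_*\,q_*\,\omega_*\ge C_0m^{3\nu_*+1}\quad\text{almost everywhere, for each }*\in\{\pde,\ic,\bc\}.
\end{equation}
Then, with probability at least $1-e^{-m}$, the sample is stable and $\|\bV(0)-\bU_0\|_\ic^2\le C\cA^2$.
\end{lemma}

\begin{proof}
\step{Step 1 --- Polynomials.}
Fix $*$ and a cell $\cC$. Let $\psi$ be the vector of $L^2(\cC)$-orthonormal tensor Legendre polynomials of degree at most $p_0$ in each variable, extended by zero. Then $|\psi|_2^2\le(p_0+1)^{2\nu_*}/|\cC|$. By \eqref{eq:part}, $|\cC|\ge(\kappa_1/(32m))^{\nu_*}\omega_*$ on $\cC$. The matrices
\[
X_k=\frac{\psi(z^*_k)\psi(z^*_k)^\top}{N_*q_*(z_k^*)}
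\]
thus satisfy $\sum_k\mathbb EX_k=\mathrm{Id}$ and $\|X_k\|\le C/(C_0m)$.

The sum of $2D$ over all cells of the three sets is at most $Cm^6J_0J^2\le e^m$. For large $C_0$, \eqref{eq:chernoff} and a union bound show that, with probability at least $1-e^{-2m}$,
\begin{equation}\label{eq:MZpoly}
\tfrac12\|\mathsf p\|_{L^2(\cC)}^2\le\|\mathsf p\|_{*,\cC}^2\le\tfrac32\|\mathsf p\|_{L^2(\cC)}^2
\end{equation}
for all cells and all such polynomials $\mathsf p$.

\step{Step 2 --- Holomorphic functions.}
Let $f\in\cH$, and take $\mathsf p$ from Lemma~\ref{lem:poly}. By \eqref{eq:MZpoly} for constants,
\[
\|f-\mathsf p\|_{*,\cC}^2\le\tfrac32e^{-2m}|\cC|,\qquad\|f-\mathsf p\|_{L^2(\cC)}^2\le e^{-2m}|\cC|.
\]
The triangle inequality and \eqref{eq:MZpoly} give \eqref{eq:MZ}.

\step{Step 3 --- The initial datum.}
Let $f_0=\bV(0)-\bU_0$. If $f_0=0$ there is nothing to prove. Otherwise, $\|f_0\|_\ic^2$ is a sum of independent terms with total mean $\|f_0\|_{L^2}^2$. By \eqref{eq:S}, each term lies in $[0,b]$, where
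\[
b=5\|g\|_\infty^2\|f_0\|_{L^\infty}^2/(C_0m^7).
\]
Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb E\exp(\|f_0\|_\ic^2/b)\le\exp(2\|f_0\|_{L^2}^2/b)$. By Markov's inequality,
\[
\|f_0\|_\ic^2\le2\|f_0\|_{L^2}^2+2mb
\]
with probability at least $1-e^{-2m}$. The right side is at most $C\cA^2$, by \eqref{eq:defect} and \eqref{eq:V0}. The total failure probability is at most $2e^{-2m}\le e^{-m}$.
\end{proof}

\subsection{Convergence Result}

\begin{theorem}[PINN convergence for system \eqref{eq:sys}]\label{thm:main}
Assume \textup{(H)}. There are positive constants $c$, $C_0$ and $C$ with the following property. Let $(\eta,g)$ be a gauge that admits a smoothed datum with defect $\cA$. Suppose that
\[
m\ge C_0,\qquad\min\{\eta,\min g\}\ge e^{-cm},\qquad n\ge C_0m^2J_0J,
\]
and that the sampling satisfies \eqref{eq:S}. Then, with probability at least $1-e^{-m}$,
\begin{equation}\label{eq:main}
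\min_\Theta\Lh\le C\cA^2\qquad\text{and}\qquad\|\bU-\Uh_\theta\|_\cY^2\le C\bigl(\Lh(\theta)+\cA^2\bigr)\quad\text{for all }\theta\in\Theta .
\end{equation}
In particular, every $\theta^*\in\Theta$ with $\Lh(\theta^*)\le\min_\Theta\Lh+\opt$ satisfies
\[
\|\bU-\Uh_{\theta^*}\|_\cY^2\le C(\cA^2+\opt).
\]
\end{theorem}

\begin{proof}
We work on the event of Lemma~\ref{lem:sample}. Note that $e^{-2m}\le e^{-2cm}\le\eta^2\le\cA^2$. Also, $\|\bV(0)-\bU_0\|_{L^2}\le C\cA$ by \eqref{eq:V0}. The second inequality in \eqref{eq:main} therefore follows from Theorem~\ref{thm:stab}.

For the first inequality, take $\bar\theta$ from Theorem~\ref{thm:approx}. The function $\bV$ satisfies the equation and the boundary condition exactly, and $\widetilde F$ is Lipschitz. Hence $\cR_{\bar\theta}$, $\dn\Uh_{\bar\theta}$ and $\Uh_{\bar\theta}(0)-\bV(0)$ are bounded pointwise by $Ce^{-cm}$. By \eqref{eq:MZ} with $f=1$, we have $\|1\|_*\le C$. It follows that
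\[
\Lh(\bar\theta)\le Ce^{-2cm}+C\|\bV(0)-\bU_0\|_\ic^2\le C\cA^2 .\qedhere
\]
\end{proof}

\begin{corollary}[Convergence rates]\label{cor:rates}
Assume \textup{(H)}. Let $N=\min_*N_*$, $\delta\in(0,1)$ and $\Lambda=1+\ln(\min\{n,N\}/\delta)$. Let $\theta^*$ be as in Theorem~\ref{thm:main}, with the gauge and level specified in the proof. Constants may now also depend on the quantities listed in Proposition~\ref{prop:data}.
\begin{enumerate}
\item[(a)] Let $\bU_0\in H^s_{\mathbf n}$ with $0<s\le2$, and use uniform sampling. If $n/\Lambda^3$ and $N/\Lambda^{10}$ exceed a constant, then with probability at least $1-\delta$,
\[
\|\bU-\Uh_{\theta^*}\|_\cY^2\le C\bigl(\Lambda^{6s}n^{-2s}+\Lambda^{5s}N^{-s/2}+\opt\bigr).
\]
Under \eqref{eq:FLreg}, this holds with $s=2$.
\item[(b)] Let $\bU_0\in H^s(\Omega)$ with any $s>0$, and use graded sampling. If $n/\Lambda^3$ and $N/\Lambda^{11}$ exceed a constant, then with probability at least $1-\delta$,
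\[
\|\bU-\Uh_{\theta^*}\|_\cY^2\le C\bigl(\Lambda^{6s}n^{-2s}+\Lambda^{11s}N^{-s}+\opt\bigr).
\]
\item[(c)] Let $\bU_0$ be real analytic in a neighborhood of $\overline\Omega$, and use graded sampling. There is $c'>0$ such that, if $\Upsilon=\min\{n^{1/4},N^{1/13}\}$ exceeds a constant, then with probability at least $1-e^{-c'\Upsilon}$,
\[
\|\bU-\Uh_{\theta^*}\|_\cY^2\le C\bigl(e^{-c'\Upsilon}+\opt\bigr).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (a) and (b), take $m=C_1\Lambda$ with $C_1\ge\max\{C_0,(2s+2)/c\}$. With a large constant $C_2$, put
\[
h=C_2\max\Bigl\{\frac{\Lambda^3}n,\Bigl(\frac{\Lambda^{10}}N\Bigr)^{1/4}\Bigr\}\ \text{ in (a)},\qquad
h=C_2\max\Bigl\{\frac{\Lambda^3}n,\Bigl(\frac{\Lambda^{11}}N\Bigr)^{1/2}\Bigr\}\ \text{ in (b)}.
\]
The hypotheses ensure that $h\le h_0$. Use the gauge of Proposition~\ref{prop:data}(i) in case (a), and also in case (b) when $s\le1$. Otherwise use the gauge of Proposition~\ref{prop:data}(ii).

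Since $\ln(1/h)\le\Lambda$, condition \eqref{eq:G} holds and $J_0\le C\Lambda$. Also $e^{-m}\le\delta$. The width condition holds because $m^2J_0J\le C\Lambda^3/h$. Finally,
\[
q_*\omega_*\ge\frac{h^4}C\ \text{ in (a)},\qquad q_*\omega_*\ge\frac1{4J_0J^2}\ge\frac{h^2}{C\Lambda}\ \text{ in (b)},
\]
so \eqref{eq:S} holds. Theorem~\ref{thm:main} applies with $\cA^2\le Ch^{2s}$.

For (c), take $m=c_1\Upsilon$ with a small constant $c_1$. Use the gauge of Proposition~\ref{prop:data}(iii) with $\epsilon=e^{-cm/2}$. Then \eqref{eq:G} holds, and $J_0,J\le Cm$. The remaining conditions follow from $n\ge Cm^4$ and $N\ge Cm^{13}$, which hold when $c_1$ is small. Theorem~\ref{thm:main} applies with $\cA^2\le Ce^{-cm}$.
\end{proof}

\begin{remark}[The simulated data]
The Gaussian profiles simulated in \cite{FL} have a nonzero normal derivative on $\partial\Omega$. The spatial gradient of the solution is then discontinuous at $\{0\}\times\partial\Omega$, and \eqref{eq:FLreg} fails. Part (c) applies to these data.
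\end{remark}

\subsection{Optimality of the Rates}

The following bounds use the standard bump and entropy arguments; see \cite{Novak}. Since $\|\cdot\|_\cY$ controls the error at $t=0$, they show that neither exponent in Corollary~\ref{cor:rates}(b) can be improved. Let $\mathcal U_s$ be the set of data with values in $[0,1]^5$ and $H^s$ norm at most $1$.

\begin{proposition}[Lower bounds]\label{prop:lower}
Let $s>0$. There is $c_s>0$, depending only on $s$ and $L$, for which the following statements hold.
\begin{enumerate}
\item[(i)] Consider any method, possibly adaptive and randomized, that produces an approximation $\Uh$ from $N$ point values of the datum. For some $\bU_0\in\mathcal U_s$, we have $\|\Uh(0)-\bU_0\|_{L^2}^2\ge c_sN^{-s}$ with probability at least $1/2$.
\item[(ii)] Let $m\ge1+\ln n$. For some $\bU_0\in\mathcal U_s$, every $\tanh$ network with $L$ layers, width $n$ and parameters bounded by $e^m$ satisfies $\|\Uh_\theta(0)-\bU_0\|_{L^2}^2\ge c_s(n^2m)^{-s}$.
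\end{enumerate}
\end{proposition}

\begin{proof}
Fix a small nonzero function $\psi\ge0$ in $C_c^\infty(\Omega)$, and divide $\Omega$ into $K^2$ equal squares. Consider the data whose last four components vanish and whose first component is
\[
K^{-s}\sum_{j\in\{0,\dots,K-1\}^2}\sigma_j\,\psi(Kx-\pi j),\qquad\sigma_j\in\{0,1\}.
\]
Their $H^k$ norms are $\mathcal O(K^{k-s})$ for integers $k$, so by interpolation they lie in $\mathcal U_s$. Two such data are at squared $L^2$ distance $c_2K^{-2s-2}$ times the Hamming distance of their labels $\sigma$, where $c_2=\|\psi\|_{L^2}^2$.

(i) Take $K=\lceil\sqrt{2N}\rceil$ and choose $\sigma$ uniformly at random. At least $K^2/2$ squares contain no evaluation point in their interior. Given the observations and the randomness of the method, the labels of these squares are independent and uniform. On each of them, at least one of the two labels gives a squared error of at least $c_2K^{-2s-2}/4$. With probability at least $1/2$, such a label occurs on at least half of them. The squared error is then at least $c_2K^{-2s}/16$. Averaging over $\sigma$ gives the required datum.

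(ii) The networks have at most $Cn^2$ parameters, and $\theta\mapsto\Uh_\theta(0)$ is $e^{Cm}$-Lipschitz from $\ell^\infty$ to $L^2$. For $\varepsilon\le1$, an $\varepsilon$-separated family of such functions therefore has at most $\exp(Cn^2(m+\ln(1/\varepsilon)))$ members.

By the Gilbert--Varshamov bound, there are at least $e^{K^2/8}$ labels with pairwise Hamming distances at least $K^2/4$. The corresponding data are $3\varepsilon$-separated, with $\varepsilon=\sqrt{c_2}\,K^{-s}/6$. If each of them were within $\varepsilon$ of a network, we would have $K^2\le Cn^2(m+\ln K)$. This is false for $K=\lceil C_3n\sqrt m\rceil$ with $C_3$ large.
\end{proof}

\section{Conclusion}\label{sec:concl}

For the model of \cite{FL}, the accuracy of a constrained PINN is determined by how well the initial datum can be smoothed. This gives optimal algebraic rates, up to logarithms, for Sobolev data, and stretched-exponential rates for analytic data. No compatibility between the initial and boundary conditions is needed. The proof uses only two properties of the reaction term: solutions stay in a fixed box, and $F$ is holomorphic near that box. It therefore applies to other reaction--diffusion systems with these properties.

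Several questions remain. The reflection argument is specific to rectangular geometry, and curved tissue boundaries need a different construction. The constants are not tracked and depend on the time horizon. We do not claim that the exponents $1/4$ and $1/13$, or the exponent of $N$ for uniform sampling, are sharp. Finally, as in \cite{FL}, no training algorithm is analyzed. Estimate \eqref{eq:main} does apply to the output of any optimizer that stays in $\Theta$, through the loss that it attains.

\begin{thebibliography}{99}

\bibitem{ABDM} B. Adcock, S. Brugiapaglia, N. Dexter, S. Moraga, Deep neural networks are effective at learning high-dimensional Hilbert-valued functions from limited data, arXiv:2012.06081.

\bibitem{BDPS} A. Bonito, R. DeVore, G. Petrova, J. W. Siegel, Convergence and error control of consistent PINNs for elliptic PDEs, arXiv:2406.09217.

\bibitem{CM} A. Cohen, G. Migliorati, Optimal weighted least-squares methods, SMAI J. Comput. Math. 3 (2017), 181--203.

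\bibitem{DLM} T. De Ryck, S. Lanthaler, S. Mishra, On the approximation of functions by tanh neural networks, Neural Networks 143 (2021), 732--750.

\bibitem{DM} T. De Ryck, S. Mishra, Error analysis for physics informed neural networks (PINNs) approximating Kolmogorov PDEs, arXiv:2106.14473.

\bibitem{DBB} N. Doum\`eche, G. Biau, C. Boyer, On the convergence of PINNs, arXiv:2305.01240.

\bibitem{FL} A. Farkane, D. Lassounon, Mathematical modeling of cancer--bacterial therapy: analysis and numerical simulation via physics-informed neural networks, arXiv:2603.19326.

\bibitem{GT} P. Grohs, M. Tr\"odler, Full rank and stable sampling of tanh networks, arXiv:2611.25867.

\bibitem{GK} Z. Gruji\'c, I. Kukavica, Space analyticity for the Navier--Stokes and related equations with initial data in $L^p$, J. Funct. Anal. 152 (1998), 447--466.

\bibitem{KT} D. Kosloff, H. Tal-Ezer, A modified Chebyshev pseudospectral method with an $O(N^{-1})$ time step restriction, J. Comput. Phys. 104 (1993), 457--469.

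\bibitem{LMS} L. Ling, S. Ma, Y. Sun, Stable admissible neural classes and convergent physics-informed neural networks, arXiv:2611.24355.

\bibitem{LCLYB} Y. Lu, H. Chen, J. Lu, L. Ying, J. Blanchet, Machine learning for elliptic PDEs: fast rate generalization bound, neural scaling law and minimax optimality, ICLR, 2022.

\bibitem{MOPS} C. Marcati, J. A. A. Opschoor, P. C. Petersen, Ch. Schwab, Exponential ReLU neural network approximation rates for point and edge singularities, arXiv:2010.12217.

\bibitem{MK} Shiv Mishra, A. Khan, A priori error analysis of consistent PINNs for parabolic PDEs, arXiv:2506.17614.

\bibitem{MM} S. Mishra, R. Molinaro, Estimates on the generalization error of physics-informed neural networks for approximating PDEs, IMA J. Numer. Anal. 43 (2023), 1--43.

\bibitem{Novak} E. Novak, \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}, Lecture Notes in Math. 1349, Springer, 1988.

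\bibitem{OSX} J. A. A. Opschoor, Ch. Schwab, C. Xenophontos, Neural networks for singular perturbations, arXiv:2401.06656.

\bibitem{Pierre} M. Pierre, Global existence in reaction-diffusion systems with control of mass: a survey, Milan J. Math. 78 (2010), 417--455.

\bibitem{RPK} M. Raissi, P. Perdikaris, G. E. Karniadakis, Physics-informed neural networks: a deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations, J. Comput. Phys. 378 (2019), 686--707.

\bibitem{SS} D. Sch\"otzau, Ch. Schwab, Time discretization of parabolic problems by the $hp$-version of the discontinuous Galerkin finite element method, SIAM J. Numer. Anal. 38 (2000), 837--875.

\bibitem{SYZ} Z. Shen, H. Yang, S. Zhang, Deep network approximation characterized by number of neurons, Commun. Comput. Phys. 28 (2020), 1768--1811.

\bibitem{SDK} Y. Shin, J. Darbon, G. E. Karniadakis, On the convergence of physics informed neural networks for linear second-order elliptic and parabolic type PDEs, Commun. Comput. Phys. 28 (2020), 2042--2074.

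\bibitem{Tropp} J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012), 389--434.

\end{thebibliography}
\end{document}
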